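# LEAST RISK AT THE IDENTITY OF A MINIMAX ESTIMATOR OF A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## Summary

Dey and Srinivasan (*Ann. Inst. Statist. Math.*, **38**, 101-108) assessed their trimmed minimax estimator of a $p\times p$ normal covariance matrix by its risk at the identity under Stein's loss. We ask how small this risk can be for any minimax estimator. We determine its logarithm to first order as $p\to\infty$, uniformly in the degrees of freedom $k\ge p$, by proving a lower bound and constructing exactly minimax estimators which match it. For $k=p$ the least risk is $p^{-1/12+o(1)}$. For $k\ge 2p^2$ it is the fraction $\exp\{-(1-\log 2+o(1))p^2/4\}$ of the minimax risk. In contrast, the trimmed estimator retains a fixed fraction of the minimax risk for large $p$, however the data choose its trimming point.

*Key words and phrases:* Wishart distribution, Stein's loss, minimax estimator, constrained risk, smallest eigenvalue, large deviations.

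## 1. Introduction

Let $S$ have the Wishart distribution $W_p(\Sigma,k)$, where $k\ge p$ are integers, and let $\Sigma$ be estimated under Stein's loss

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p,$$

with risk $R(\hat\Sigma,\Sigma)$. By James and Stein [14], the minimax risk is

$$\rho=-\sum_{i=1}^p\log d_i-\mu,\qquad d_i=\frac1{k+p+1-2i},\qquad \mu=E_I\log\det S. \tag{1.1}$$

Write $S=H\operatorname{diag}(l_1,\dots,l_p)H^t$, with $H$ orthogonal and $l_1>\dots>l_p$. Minimax estimators of the orthogonally invariant form

$$\hat\Sigma=H\operatorname{diag}(\phi_1(l),\dots,\phi_p(l))H^t \tag{1.2}$$

were given by Takemura [21], Dey and Srinivasan [8] and Perron [18]. The simplest is $\hat\Sigma^M$, with $\phi_i^M=d_il_i$. Dey and Srinivasan [9] improved it by a trimmed shrinkage of the $\log l_i$, and Sheena and Takemura [19] showed that restoring the order of the $\phi_i$ gives a further improvement. Ledoit and Wolf [15] obtained asymptotically optimal rules of the form (1.2) without requiring minimaxity.

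The estimator of [9] was evaluated at $\Sigma=I$, the point chosen there to display the greatest improvement, and savings of 36 to 59 percent of $\rho$ were reported. Our aim is to find the limit of such savings, namely

$$r=r(k,p)=\inf\Big\{R(\hat\Sigma,I):\ \sup_\Sigma R(\hat\Sigma,\Sigma)\le\rho\Big\}.$$

The infimum is over all estimators. By invariance of the problem, any other matrix in place of $I$ gives the same value.

Put $h(x)=x-1-\log x$, and define $J$ on $[0,\infty)$ by $J(h(1/\lambda))=h(\lambda)$ for $0<\lambda\le1$. Let

$$\nu=k-p+1,\qquad \tau=\frac{\nu p^2}{2k^2},\qquad F(\tau)=\min_{0\le s\le1}\{\tau h(1+s)+J((1-s)\tau)\}.$$

We prove that, as $p\to\infty$ and uniformly in $k\ge p$,

$$\log\frac{\rho\wedge1}{r}=(1+o(1))\,\mathcal E,\qquad \mathcal E=\frac\nu2F(\tau)+\frac{\nu}{4(\nu+2)}\log p. \tag{1.3}$$

The two terms in $F$ come from a small perturbation of all the population eigenvalues and from one extreme eigenvalue. The last term of $\mathcal E$ comes from the fluctuations of $\det S$, and matters only when $k$ is very close to $p$.

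Minimizing a risk subject to a bound on the maximum risk goes back to Hodges and Lehmann [13]. For normal means, see Bickel [3] and Hansen [12]. Our lower bound uses a change of measure, as do Brown and Low [4], and an eigenvalue placed in a random direction, as do Onatski, Moreira and Hallin [17]. We know of no earlier evaluation of $r$.

Section 2 gives the lower bound. Sections 3 and 4 construct estimators for large and for bounded $k/p$. Section 5 compares the answer with the risk of the trimmed estimator.

Throughout, $p\to\infty$ and inequalities are asserted for large $p$. By passing to subsequences we may assume that each of $k/p$ and $\rho$ is bounded or tends to infinity, and that $\nu$ is fixed or tends to infinity. Positive constants $c,C$ may depend on quantities held fixed, but not on $k$, $p$, $\Sigma$ or the data. Standard facts about the Wishart distribution are in [16]. Gaussian concentration and the convergence of extreme eigenvalues are in [6].

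## 2. Derivation of the lower bound

We begin with some elementary facts. Since $E\log\chi_j^2=\log j-1/j+O(j^{-2})$, (1.1) gives

$$cp^2/k\le\rho\le Cp^2/k,\qquad\text{and}\qquad \rho\sim\tau\sim p^2/(2k)\ \text{ if } k/p\to\infty .$$

Differentiation gives $J'(h(1/\lambda))=\lambda$. Thus $J$ is increasing, concave and subadditive. Also $\log u-1\le J(u)\le u$, and $J(u)\sim\log u$ as $u\to\infty$. Moreover

$$\min\{\tau h(3/2),J(\tau/2)\}\le F(\tau)\le\min\{\tau h(2),J(\tau)\}. \tag{2.1}$$

So $F(\tau)$ has order $\tau$ for bounded $\tau$, and $F(\tau)\sim\log\tau$ as $\tau\to\infty$. For positive $x_i$ with $v=\sum h(x_i)$,

$$\sum(x_i-1)^2+\sum(\log x_i)^2\le C(v+v^2). \tag{2.2}$$

For $W\sim W_q(I,j)$ and $n>0$, Bartlett's decomposition gives, with independent summands,

$$L(W/n,I)\overset d=\sum_{i=1}^qh(\chi^2_{j+1-i}/n)+\chi^2_{q(q-1)/2}/n. \tag{2.3}$$

Finally, let $\Delta=\log\det(\Sigma^{-1}S)-\mu$. This is a centered sum of independent variables $\log\chi_j^2$, $\nu\le j\le k$. Hence $\operatorname{Var}\Delta=O(\log p)$ and, for fixed $u>-\nu/2$,

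$$\log Ee^{u\Delta}=u^2\sum_{j=\nu}^k\frac1j+O(1)\le u^2\log p+O(1). \tag{2.4}$$

Write $\Omega=\Sigma^{-1}$ and $\Lambda=L(I,\Sigma)=L(\Omega,I)$. The first lemma turns a minimax estimator into a test of $\Sigma=I$.

**LEMMA 2.1.** *For each $\varepsilon>0$ there is $\zeta>0$ such that, for every minimax $\hat\Sigma$, the event $T=\{L(\hat\Sigma,I)>\zeta(\rho\wedge1)\}$ satisfies*

$$P_\Sigma(T^c)\le(1+\varepsilon)\rho/\Lambda\qquad\text{for all }\Sigma\ne I .$$

PROOF. We may assume $\Lambda\ge\rho$ and take $\zeta\le1$. We have

$$L(\hat\Sigma,\Sigma)=L(\hat\Sigma,I)+\Lambda+\operatorname{tr}\{(\hat\Sigma-I)(\Omega-I)\}.$$

By (2.2), on $T^c$ the square of the last term is at most $C\zeta(\rho\wedge1)(\Lambda+\Lambda^2)\le2C\zeta\Lambda^2$. For small $\zeta$ the loss on $T^c$ is therefore at least $\Lambda/(1+\varepsilon)$. Markov's inequality gives the result. ∎

Let $P_\pi$ be the marginal law of $S$ under a prior $\pi$, and let $f=dP_\pi/dP_I$. For every real $y$,

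$$\frac{R(\hat\Sigma,I)}{\zeta(\rho\wedge1)}\ge P_I(T)\ge e^{-y}\{P_\pi(\log f\le y)-P_\pi(T^c)\}. \tag{2.5}$$

**THEOREM 2.1.** *As $p\to\infty$, uniformly in $k\ge p$, we have $r\ge(\rho\wedge1)e^{-(1+o(1))\mathcal E}$.*

PROOF. *Case 1: $\rho$ is bounded.* Here $k\ge cp^2$ and $\mathcal E\sim kF(\tau)/2\ge cp^2$. Fix a small $\varepsilon>0$ and let $s_*$ attain the minimum defining $F(\tau)$. Put $s=s_*+2\varepsilon$, $k_1=[k/s]$ and $q=p-1$. Choose $\lambda\le1$ with $h(1/\lambda)=(1-s_*)\tau$, and use the prior

$$\Omega=\operatorname{diag}(1/\lambda,\Omega_2),\qquad k_1\Omega_2\sim W_q(I,k_1).$$

If $W\sim W_q(I,j)$ with $j=k$ or $k_1$, then $W/j-I$ tends to zero in operator norm. Together with (2.3), this gives, in probability,

$$\|W/j-I\|_F^2\sim2L(W/j,I)\sim p^2/j. \tag{2.6}$$

Thus $\Lambda=(1+2\varepsilon+o_P(1))\rho$, and Lemma 2.1 gives $P_\pi(T^c)\le(1+\varepsilon)/(1+2\varepsilon)+o(1)$.

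The ratio $f$ is a product $f_1f_2$ over the two diagonal blocks. Since $(1-\lambda)^2\le2h(\lambda)\le2\tau$, under $P_\pi$ we have

$$\log f_1=\frac k2h(\lambda)-\frac{1-\lambda}2(\chi_k^2-k)=\frac k2J((1-s_*)\tau)+O_P(p).$$

Let $S_2$ be the second diagonal block of $S$, and put $w_j=(j/2e)^{jq/2}/\Gamma_q(j/2)$, where $\Gamma_q$ is the multivariate gamma function. The conjugate integral gives

$$\log f_2=\log\frac{w_{k_1}}{w_{k_1+k}}+\frac{k_1+k}2L\Big(\frac{k_1I+S_2}{k_1+k},I\Big).$$

By Stirling's formula the first term is $-\frac14p^2\log(1+s)+o(p^2)$. For the second, write

$$S_2/k-I=\Omega_2^{-1/2}\{(W/k-I)-(\Omega_2-I)\}\Omega_2^{-1/2},$$

with $W\sim W_q(I,k)$ independent of $\Omega_2$. Given $\Omega_2$, the inner product of the two matrices in braces has mean zero and variance $2\|\Omega_2-I\|_F^2/k$. Hence (2.6) gives $\|S_2/k-I\|_F^2\sim(1+s)p^2/k$, while the operator norm tends to zero. The second term is therefore

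$$(1+o_P(1))\frac{k^2}{4(k_1+k)}\|S_2/k-I\|_F^2=\frac{sp^2}4+o_P(p^2).$$

Consequently $\log f_2=\frac14p^2h(1+s)+o_P(p^2)$. Since $h(1+s)\le h(1+s_*)+2\varepsilon$, we have $\log f\le kF(\tau)/2+\varepsilon p^2$ with probability tending to one. Apply (2.5) and let $\varepsilon\to0$.

*Case 2: $\rho\to\infty$.* For $\theta\ge\rho$, let $\Omega=I+zz^t$, where $z$ has density $C_\theta(1+|z|^2)^{-k/2}$ on $\theta\le|z|^2\le2\theta$. Then $\Lambda\ge\theta/2$, so Lemma 2.1 with $\varepsilon=1/2$ gives $P_\pi(T^c)\le3\rho/\theta$. Also

$$f\le C_\theta\int_{\mathbb R^p}e^{-z^tSz/2}dz=C_\theta(2\pi)^{p/2}(\det S)^{-1/2},$$

$$C_\theta^{-1}=\frac{\pi^{p/2}}{\Gamma(p/2)}\int_\theta^{2\theta}\frac{u^{p/2-1}\,du}{(1+u)^{k/2}}\ge\frac{\pi^{p/2}}{\Gamma(p/2)}\,e^{-k/(2\theta)}\,\theta\,(2\theta)^{-(\nu+1)/2}.$$

Considering $k\le2p$ and $k>2p$ separately, we see that $k/\theta\le C\nu$. Under the prior, $\det S\ge e^{\mu+\Delta}/(3\theta)$. Stirling's formula gives $2^p\Gamma(p/2)^2\le Cp!\,p^{-3/2}$. Since $k/\nu\le p$,

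$$\mu\ge\log\Big\{p!\binom k{\nu-1}\Big\}-\log\frac k\nu-C\ge\log p!+\nu\log\frac k\nu-2\log p-C.$$

These estimates together yield

$$\log f\le\frac\nu2\log\frac{\nu\theta}k+\frac14\log p-\frac\Delta2+C\nu .$$

Given a number $y_0$, put $\beta=P(\Delta\ge y_0)$ and choose $\theta=6\rho/\beta$. The law of $\Delta$ does not depend on $\Sigma$, and $P_\pi(T^c)\le\beta/2$. As $\nu\rho/k\le C\tau$, (2.5) gives

$$\log\frac1r\le\frac\nu2\log\tau+\frac14\log p-\frac{y_0}2+\frac{\nu+2}2\log\frac1\beta+C\nu. \tag{2.7}$$

If $\nu\to\infty$, then $\tau\ge c\min(\nu,\rho)\to\infty$. Take $y_0=-(\log p)^{2/3}$. Chebyshev's inequality gives $\beta\to1$, and the right side of (2.7) is $(1+o(1))\mathcal E$.

If $\nu$ is fixed, then $\tau$ is bounded. By (2.4) and the Gärtner–Ellis theorem [7],

$$P(\Delta\ge x\log p)=p^{-x^2/4+o(1)}\qquad(x>0).$$

Take $y_0=2(\nu+2)^{-1}\log p$. The coefficient of $\log p$ in (2.7) then tends to

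$$\frac14-\frac1{\nu+2}+\frac1{2(\nu+2)}=\frac\nu{4(\nu+2)}.\qquad ∎$$

## 3. Derivation of a minimax estimator for large $k/p$

For an estimator (1.2), write $\partial_i=\partial/\partial l_i$ and

$$\mathcal D\phi=2\sum_{i<j}\frac{\phi_i-\phi_j}{l_i-l_j}+2\sum_i\partial_i\phi_i+(\nu-2)\sum_i\frac{\phi_i}{l_i},\qquad \hat R(\phi)=\mathcal D\phi-\sum_i\log\frac{\phi_i}{l_i}-\mu-p .$$

We need two known results. The first is the identity of Stein [20] and Haff [10], stated under conditions which suffice here.

**LEMMA 3.1.** *Suppose that each $\psi_i=\phi_i/l_i$ is continuously differentiable on $l_1>\dots>l_p>0$, and that $\psi_i$ and $l_i\partial_i\psi_i$ are bounded. Then $E\operatorname{tr}(\hat\Sigma\Omega)=E\mathcal D\phi$. If the $\psi_i$ also have a positive lower bound, then $R(\hat\Sigma,\Sigma)=E\hat R(\phi)$.*

Indeed, the density of $(H,\log l)$ is proportional to $\prod_{i<j}(l_i-l_j)\prod_il_i^{\nu/2}e^{-l_i(H^t\Omega H)_{ii}/2}$. It vanishes at both ends of the range of each $\log l_i$, and integration by parts gives the identity.

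The second result is due to Chen and Dongarra [5]; see also Proposition A.3 of [11].

**LEMMA 3.2.** *For $k\ge p\ge2$ and $t>0$, we have $P_I(l_p\le t)\le(e^2kt/\nu^2)^{\nu/2}$.*

As in [8], direct substitution gives

$$\hat R(\phi^M)=\rho-G,\qquad G=2\sum_{i<j}\frac{(d_j-d_i)l_j}{l_i-l_j}\ge0 .$$

We have $d_j-d_i\ge(j-i)/(2k^2)$. So if at least half of the $\log l_i$ lie in an interval of length $w$, then

$$G\ge ce^{-w}p^3/k^2. \tag{3.1}$$

Let $\chi(l)\in[0,1]$ be continuously differentiable. Convexity of $-\log$ gives

$$\hat R(\chi\phi+(1-\chi)\phi')\le\chi\hat R(\phi)+(1-\chi)\hat R(\phi')+2\sum_i(\partial_i\chi)(\phi_i-\phi_i'). \tag{3.2}$$

The last term vanishes wherever $\chi=0$. To build such weights, fix a smooth $\omega$ with $\omega=0$ on $(-\infty,1]$, $\omega=1$ on $[2,\infty)$ and $0\le\omega'\le2$.

For the rest of this section assume $k/p\to\infty$. Put

$$n=\nu-2,\quad x_i=l_i/n,\quad y_i=\log x_i,\quad U=\sum h(1/x_i),\quad V=\sum h(x_i).$$

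The constant estimator $I$ corresponds to $\phi=\mathbf 1$, and

$$\hat R(\mathbf 1)=U-u_0,\qquad u_0=\mu-p\log n\sim\rho .$$

We join it to

$$\phi_i^0=l_i(d_i+\eta_i),\qquad \eta_i=-\gamma y_i,\qquad \gamma=\frac{p/(4k^2)}{p^2/k+|y|^2}.$$

This is the estimator of [8], [9] with trimming point $p$, centered at $l_i=n$. For fixed $0<\varepsilon\le1/20$, let $\hat\Sigma^\varepsilon$ be given by

$$\phi=\chi\mathbf 1+(1-\chi)\phi^0,\qquad \chi=\omega\Big(\frac{\rho-\hat R(\mathbf 1)}{\varepsilon\rho}\Big).$$

On $\{\chi>0\}$ the $l_i$ are bounded away from zero and infinity, so Lemma 3.1 applies.

**THEOREM 3.1.** *If $p\to\infty$ and $k/p\to\infty$, then $\hat\Sigma^\varepsilon$ is eventually minimax.*

PROOF. The calculation of [9] gives

$$\hat R(\phi^0)=\rho-G-2\gamma\sum_{i<j}\frac{y_i-y_j}{e^{y_i-y_j}-1}+2\sum_i\frac{\partial\eta_i}{\partial y_i}+\sum_ih(1+\eta_i/d_i).$$

Here $|\eta|\le k^{-3/2}/8$, and $h(1+z)\le z^2$ for $|z|\le1/2$. The last two terms thus total at most

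$$-2(p-2)\gamma+4k^2\gamma^2|y|^2\le(4-p)\gamma\le0 .$$

This proves $\hat R(\phi)\le\rho$ where $\chi=0$.

Where $\chi>0$, we have $U\le3\rho=o(p)$. At least half of the $y_i$ then lie in $[-1,1]$, and $|y|^2\le C\rho(1+\rho)$ by (2.2). Using (3.1),

$$\rho-\hat R(\phi^0)\ge\frac{cp^3}{k^2}\Big\{1+\frac1{\rho(1+\rho)}\Big\}\ge\frac{c'p(1+\rho)}k .$$

Also $\rho-\hat R(\mathbf 1)\ge\varepsilon\rho\ge cp(1+\rho)/k$.

Put $w_i=n(d_i+\eta_i)$. Then

$$\max_i|w_i-1|\to0,\qquad \sum(w_i-1)^2\le C(p^3/k^2+1/k)\le C\rho. \tag{3.3}$$

By (2.2) and (3.3), the last term in (3.2) is at most

$$\frac4{\varepsilon\rho n}\sum_i|1-1/x_i|\,|1/x_i-w_i|\le\frac{C(1+\rho)}k .$$

Both margins exceed this by a factor of order at least $p$. Hence $\hat R(\phi)\le\rho$ everywhere. ∎

**THEOREM 3.2.** *If $p\to\infty$ and $k/p\to\infty$, then $r\le(\rho\wedge1)e^{-(1-o(1))\mathcal E}$.*

PROOF. All probabilities are computed at $\Sigma=I$. For $2\le i\le p+1$ and $0\le\theta\le1/2$,

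$$Ee^{\theta nh(\chi^2_{n+i}/n)/2}=\Big(\frac n{2e}\Big)^{\theta n/2}(1-\theta)^{-\{(1-\theta)n+i\}/2}\,\frac{\Gamma(\{(1-\theta)n+i\}/2)}{\Gamma((n+i)/2)}.$$

By Stirling's formula this is $\exp\{O(1+p^2/k)\}=e^{o(p)}$. Since $n\tau/2\sim p^2/4$, (2.3) implies, uniformly in $v$ and $0\le\theta\le1/2$,

$$P(V\ge v\tau)\le\exp\Big[-\frac{n\tau}2\{\theta v+\log(1-\theta)-o(1)\}\Big]. \tag{3.4}$$

In particular every moment of $V/\rho$ is bounded.

The identity $h(xw)=h(x)+h(w)+(x-1)(w-1)$, with (2.2) applied to each term and (3.3), shows that the loss of $\phi^0$ at $I$ is at most $C(V+\rho)$. Convexity and Hölder's inequality now give

$$R(\hat\Sigma^\varepsilon,I)\le C\rho\,P\{U\ge(2-3\varepsilon)\tau\}^{1-\varepsilon}. \tag{3.5}$$

Choose $\kappa<1$ such that $h(1/x)\le(1+\varepsilon)h(x)$ for $x\ge\kappa$. Call $x_i$ *small* if $x_i<\kappa$, and let $j$ be the number of small $x_i$. Let $U''$ and $V''$ be their contributions to $U$ and $V$, and put $V'=V-V''$. Then

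$$U\le(1+\varepsilon)V'+U'',\qquad V''\ge J(U''), \tag{3.6}$$

where the second inequality uses subadditivity of $J$.

*Case 1: $\tau$ is bounded.* By (3.4) and (2.1), $P(V>2\tau)\le\exp\{-nF(\tau)/2+o(p^2)\}$. On $V\le2\tau$ the $x_i$ are bounded and $j\le2\tau/h(\kappa)$. On this set the event in (3.5) implies $V'+U''\ge(2-5\varepsilon)\tau$.

For $W\sim W_q(I,n+q+1)$, the ordered eigenvalues of $W/n$ have density

$$C_q\prod_{i<i'}(x_i-x_{i'})\exp\Big\{-\frac n2\sum_{i\le q}h(x_i)\Big\},\qquad \frac{C_q}{C_{q-1}}=\frac{\sqrt\pi\,(n/2)^{n/2+q}e^{-n/2}}{\Gamma((n+q+1)/2)\Gamma(q/2)}\le n^q .$$

Our eigenvalues correspond to $q=p$. By (2.3), $\sum_{i\le q}h(x_i)$ is stochastically increasing in $q$.

Bound each factor $x_i-x_{i'}$ involving a small eigenvalue by a constant, and integrate out the other $p-j$ eigenvalues. By (3.6), each value of $j$ contributes at most

$$(Cn)^{jp}\sup_{u\ge0}e^{-nJ(u)/2}P\{V\ge(2-5\varepsilon)\tau-u\}.$$

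A value $j\ge1$ is possible only if $\tau\ge h(\kappa)/2$, which forces $n\le Cp^2$. The first factor is therefore always $e^{o(p^2)}$. For $u=(1-s)\tau$ with $0\le s\le1$, use (3.4) with $\theta=s/(1+s)$. For $u>\tau$, use $J(u)\ge F(\tau)$. It follows that

$$P\{U\ge(2-3\varepsilon)\tau\}\le\exp\Big[-\frac n2\{F(\tau)-3\varepsilon\tau\}+o(p^2)\Big].$$

*Case 2: $\tau\to\infty$.* By (3.4), $P(V>5\tau/4)\le e^{-cn\tau}$. If $V\le5\tau/4$, the event in (3.5) and (3.6) give $j/x_p\ge U''\ge\tau/2$.

Fix $\kappa'\in(\kappa,1)$. The quantity $\{\sum_i(\sqrt{\kappa'n}-\sqrt{l_i})_+^2\}^{1/2}$ is a 1-Lipschitz function of the underlying $k\times p$ Gaussian matrix, and it vanishes with probability tending to one. It is at least $c\sqrt{nj}$. Gaussian concentration thus gives $P(j>\log^2\tau)\le\exp(-cn\log^2\tau)$.

In the remaining event $x_p\le2\tau^{-1}\log^2\tau$. By Lemma 3.2 this has probability at most $\tau^{-(1-o(1))\nu/2}$.

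In both cases $\nu F(\tau)\ge cp$, so terms of order $\log p$ are negligible, and $\rho/(\rho\wedge1)\le Cp$. Substitute into (3.5) and let $\varepsilon\to0$. ∎

## 4. Derivation of a minimax estimator for bounded $k/p$

Now assume $k\le Mp$ for a fixed $M$, so that $\rho$ has order $p$ and $\tau$ has order $\nu$. Passing from $I$ to $\hat\Sigma^M$ costs a loss of order $p$, which is too much when $\nu$ is small. We first construct an estimator which essentially changes only the smallest eigenvalues, at a level selected by the data.

Fix $0<\delta<1/2$ with $7\delta p\le\rho/2$. Let $\nu_*=\max(\nu,\nu_0)$, where the constant $\nu_0$ is chosen in the proof of Lemma 4.1. For $t\ge0$ define

$$g(t)=\sum_i\frac1{l_i+t},\qquad N(t)=tg(t),\qquad Q(t)=g(t)\{N(t)+\nu_*\}.$$

Let $\hat\Sigma^1$ be given by

$$\phi_i^1=\frac{l_i}{l_i+a},\qquad a=\frac1\delta\int_0^\infty\omega\Big(\frac{Q(t)-p}{\delta p}\Big)dt .$$

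The integrand vanishes for $t\ge p+\nu_*$, so $a$ is a smooth function of $l$. When $a=0$ the estimate is exactly $I$.

**LEMMA 4.1.** *If $\nu_0$ is sufficiently large, then*

$$Q(t)\le(1+4\delta)p\ \ (t\ge a),\qquad l_i|\partial_ia|\le C,\qquad \mathcal D\phi^1\le(1+5\delta)p .$$

PROOF. The function $tQ(t)=N(N+\nu_*)$ is increasing. If $Q(t)>(1+4\delta)p$, the integrand defining $a$ therefore equals one on $[t,(1+\delta)t]$, and so $a\ge t$. This proves the first assertion for $t>a$, and continuity gives it at $t=a$. In particular $g(a)\le3p/\nu_*$.

We have $\partial_iQ=-(2N+\nu_*)/(l_i+t)^2$. Where $\omega'\ne0$ we have $Q\le2p$, and hence $N\le\min(p,\sqrt{2pt})$. Integration gives

$$l_i|\partial_ia|\le C_\delta\{\min(1,\sqrt{l_i/p})+\nu_*/p\},$$

where $C_\delta$ depends only on $\delta$. This proves the second assertion.

For constant $t$ and $\phi_i=l_i/(l_i+t)$,

$$\mathcal D\phi=tg(t)^2+t\sum_i(l_i+t)^{-2}+(\nu-2)g(t)\le Q(t). \tag{4.1}$$

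The dependence of $a$ on $l$ adds at most

$$2\sum_i\frac{l_i|\partial_ia|}{(l_i+a)^2}\le2C_\delta\Big\{\frac{g(a)^{3/2}}{\sqrt p}+\frac{\nu_*g(a)^2}p\Big\}\le\frac{30C_\delta\,p}{\nu_*}.$$

Take $\nu_0\ge30C_\delta/\delta$. ∎

The next lemma controls $L_1=L(\hat\Sigma^1,I)$. We need it also under a slightly altered law of $S$, with the estimator left unchanged.

**LEMMA 4.2.** *Let $S\sim W_p(\sigma I,k')$, where $\sigma\ge1$, $k'\in\{k-1,k\}$ and $k'\ge p$. Then $P(pa>u)\le Ce^{-cu}$ for $u>0$, and every moment of $L_1$ is bounded. If $\nu\to\infty$, then*

$$P(L_1>0)\le\nu^{-(1-o(1))\nu/2}.$$

PROOF. As in Herbst's argument, we bound the derivative of a cumulant generating function. Fix $t>0$ and $\theta\ge0$, and write $N=N(t)$. Apply Lemma 3.1, with $k'$ degrees of freedom, to $\phi_i=e^{\theta N}l_i/(l_i+t)$. The equality in (4.1) and the bound $\sum l_it/(l_i+t)^3\le g(t)/4$ give

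$$E\big[e^{\theta N}N(N+k'-p-1-\theta/2)\big]\le pt\,Ee^{\theta N}. \tag{4.2}$$

By Jensen's inequality, $\bar N=E(Ne^{\theta N})/Ee^{\theta N}$ satisfies $\bar N(\bar N+k'-p-1-\theta/2)\le pt$.

Let $n_t>0$ solve $n_t(n_t+\nu_*)=(1+\delta/4)pt$. Put $c_1=\delta/20$ and $\theta=c_1(n_t+\nu_*)$. When $pt$ exceeds a constant, $\nu_0+3\le\theta/2$. If then $\bar N\ge(1-c_1)n_t$, we would obtain

$$pt\ge(1-c_1)(1-2c_1)n_t(n_t+\nu_*)>pt .$$

Hence $\bar N<(1-c_1)n_t$. Convexity gives $\log Ee^{\theta N}\le\theta\bar N$, and so

$$P\{Q(t)\ge(1+\delta/4)p\}=P(N\ge n_t)\le e^{-c_1^2pt}.$$

Apply this at the points $t_0(1+\delta/4)^j$, $j\ge0$, with $pt_0$ large. Outside an event of probability $Ce^{-cpt_0}$, we have $Q<(1+\delta/4)p$ at all these points. Monotonicity of $tQ(t)$ then gives $Q\le(1+\delta)p$ on $[t_0,\infty)$, and thus $a\le t_0/\delta$. This proves the first assertion.

If in addition $l_p\ge4t_0/\delta$, then $Q(t)\le(1+\delta/4)Q(t_0)$ for $t\le t_0$, so that $a=0$. Taking $pt_0=\nu\log^2\nu$ and using Lemma 3.2 proves the last assertion.

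Finally, $\log(1+z)\le\frac z{1+z}\{1+\log(1+z)\}$ for $z\ge0$, and $N(a)^2\le3pa$. Therefore

$$L_1\le\sum_i\log(1+a/l_i)\le\sqrt{3pa}\,\Big\{1+\log\Big(1+\frac{pa}{pl_p}\Big)\Big\}.$$

Lemma 3.2 gives $P(pl_p\le u)\le C\sqrt u$, so all moments of the right side are bounded. ∎

We now join $\hat\Sigma^1$ to $\hat\Sigma^M$. Put $b=\delta^2p/64$ and $B=\sum\log(l_i+b)-\mu$, and let $\hat\Sigma^2$ be given by

$$\phi^2=\chi\phi^1+(1-\chi)\phi^M,\qquad \chi=\{1-\omega(2a/b)\}\{1-\omega(B/(\delta p))\}.$$

Lemma 3.1 applies, by Lemma 4.1 and because $l_1$ is bounded on $\{\chi>0\}$. For $\Sigma$ with eigenvalues $\lambda_i$, define

$$K=\sum_ih(\min(\lambda_i,1/\lambda_i)).$$

The properties of $J$ give $K\ge J(\Lambda)\ge\log\Lambda-1$. Termwise comparison gives the other two inequalities in

$$\Lambda\le e^{K+1},\qquad \Lambda\le\operatorname{tr}\Omega+K,\qquad \sum|\log\lambda_i|\le K+p. \tag{4.3}$$

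**THEOREM 4.1.** *For $k\le Mp$ and large $p$,*

$$R(\hat\Sigma^2,\Sigma)\le\rho-cpe^{-4K/p}\qquad\text{for all }\Sigma. \tag{4.4}$$

*Moreover $L(\hat\Sigma^2,I)\le L_1+L_2$, where $L_2\ge0$ and $E_IL_2\le e^{-cp^2}$.*

PROOF. Suppose $\chi>0$. Then $a<b$ and $B<2\delta p$, so Lemma 4.1 gives $\hat R(\phi^1)\le7\delta p\le\rho/2$.

It also gives $N(b)\le\sqrt{3pb}\le p/8$, so at most $p/4$ eigenvalues are below $b$. Since $\mu\le p\log k$, we have $\sum\log(1+l_i/b)\le Cp$. So at most $p/4$ eigenvalues exceed a suitable constant multiple of $b$. Hence $G\ge cp$ by (3.1).

As $l_i|\partial_i\chi|\le C/p$, the last term in (3.2) is at most $Cp^{-1}\{g(a)+\sum d_i\}=O(1)$. Consequently

$$\hat R(\phi^2)\le\rho-\tfrac12\min(G,\rho/2). \tag{4.5}$$

This inequality also holds where $\chi=0$.

Let $l_i'$ be the eigenvalues of $\Omega S$. Horn's log-majorization inequality [2], the bound $|\log x|\le h(x)+1$ and (4.3) give

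$$\sum|\log(l_i/k)|\le K+2p+\sum h(l_i'/k).$$

The last sum has mean $p\log k-\mu\le Cp$. With probability at least $1/2$, therefore, half of the $|\log(l_i/k)|$ are at most $2K/p+C$. Now (4.4) follows from (3.1) and (4.5).

By convexity we may take $L_2=(1-\chi)L(\hat\Sigma^M,I)$. The second moment of $L(\hat\Sigma^M,I)$ under $P_I$ is polynomially bounded in $p$, so it suffices to show that $P_I(\chi<1)\le e^{-cp^2}$. Lemma 4.2 gives such a bound for $P_I(a>b/2)$, and it remains to bound $P_I(B>\delta p)$.

The derivation of (4.2) is also valid for $k'=k+1$. There, with $\theta=0$, it gives $EN(t)\le\sqrt{pt}$. Adding an observation increases $\det(S+bI)$ and increases $\mu$ by $O(\log p)$. Hence

$$E_IB\le\int_0^b\sqrt{pt}\,\frac{dt}t+O(\log p)\le\frac{\delta p}2 .$$

As a function of the Gaussian data matrix, $B$ has squared gradient $\sum4l_i/(l_i+b)^2\le p/b\le C$. Gaussian concentration gives $P_I(B>\delta p)\le e^{-cp^2}$. ∎

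One more step is needed to obtain the second term of $\mathcal E$. Define

$$Y=\operatorname{tr}S/k-p-\log\det S+\mu,\qquad \Theta=\operatorname{tr}(S^{-1})/p .$$

For fixed $0<\varepsilon<s\le1/3$, put $\beta=1-s+\varepsilon$ and

$$A=\{\Theta^\beta e^{sY}\le p^{\,s-s^2-2\varepsilon}\}.$$

Let $\hat\Sigma^*=I$ on $A$, and $\hat\Sigma^*=\hat\Sigma^2$ otherwise.

**THEOREM 4.2.** *If $\nu\le\log p$, then $\hat\Sigma^*$ is minimax for large $p$. If $p\to\infty$ with $k\le Mp$, then $r\le e^{-(1-o(1))\mathcal E}$.*

PROOF. Suppose that $u<\nu/2$ and that $\Omega-2uI/k$ is positive definite. Weighting $W_p(\Sigma,k)$ by $e^{uY}$ gives the law $W_p((\Omega-2uI/k)^{-1},k-2u)$, with normalizing constant

$$E_\Sigma e^{uY}=Ee^{-u\Delta}\;e^{-up}\prod_i\lambda_i^{-u}(1-2u\lambda_i/k)^{-(k/2-u)}. \tag{4.6}$$

Since $-(1-x)\log(1-x)\le x$, (2.4) implies $E_Ie^{uY}\le Cp^{u^2}$ for fixed $u$.

*Minimaxity.* Put $\alpha=2s/(k+2s)$. By (4.6),

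$$\frac{E_\Sigma e^{-sY}}{E_Ie^{-sY}}=\exp\Big\{-s\sum h_\alpha(\lambda_i)\Big\},\qquad h_\alpha(\lambda)=\frac{\log\{1+\alpha(\lambda-1)\}}\alpha-\log\lambda .$$

We have $h_\alpha(1)=0$ and

$$h_\alpha'(\lambda)=\frac{(1-\alpha)(\lambda-1)}{\lambda\{1+\alpha(\lambda-1)\}}.$$

Comparing derivatives on each side of $1$ gives $h_\alpha(\lambda)\ge(1-\alpha)h(\min(\lambda,1/\lambda))$. Thus $E_\Sigma e^{-sY}\le Cp^{s^2}e^{-s(1-\alpha)K}$.

Under the law weighted by $e^{-sY}$, the entry $(S^{-1})_{ii}$ is distributed as $(\Omega_{ii}+2s/k)/\chi^2_{\nu+2s}$. By the inequality between weighted harmonic and arithmetic means, $1/\Theta$ has mean at most $p(\nu+2s)/\operatorname{tr}\Omega$ under this law. Since $\beta<1$, the inequalities of Markov and Jensen give

$$P_\Sigma(A)\le p^{\,s-s^2-2\varepsilon}E_\Sigma(\Theta^{-\beta}e^{-sY})\le C\nu p^{1-\varepsilon}(\operatorname{tr}\Omega)^{-\beta}e^{-s(1-\alpha)K}.$$

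By (4.3), $\operatorname{tr}\Omega\ge p(\det\Omega)^{1/p}\ge pe^{-1-K/p}$, and therefore $\Lambda/\operatorname{tr}\Omega\le Ce^{2K/p}$. Also $\Lambda^{1-\beta}\le Ce^{(s-\varepsilon)K}$. For large $p$ and all $\Sigma$ we obtain

$$\Lambda P_\Sigma(A)\le C\nu p^{1-\varepsilon}e^{-\varepsilon K/2}.$$

When $\nu\le\log p$, this is smaller than the margin in (4.4). Since $R(\hat\Sigma^*,\Sigma)\le R(\hat\Sigma^2,\Sigma)+\Lambda P_\Sigma(A)$, the estimator is minimax.

*Risk at the identity.* Here $\mathcal E=O(p\log p)$, so $L_2$ may be ignored.

We need a moment bound for $\Theta$ under $W_p(\sigma I,k-2u)$ with $\sigma\ge1$. For an independent standard normal vector $z$, the variable $z^tS^{-1}z$ is distributed as $|z|^2/(\sigma\chi^2_{\nu-2u})$, with independent numerator and denominator. Jensen's inequality, applied separately for $v\ge1$ and $0<v<1$, gives $E\{(z^tS^{-1}z)^v\mid S\}\ge c_v(\operatorname{tr}S^{-1})^v$. Hence

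$$E\Theta^v\le C_vE(\chi^2_{\nu-2u})^{-v}<\infty\qquad(0<v<\nu/2-u). \tag{4.7}$$

Suppose first that $\nu$ is fixed. Take $s=1/(\nu+2)$, $q=\nu/(2+4\varepsilon)$ and $u=qs$. Then $q\beta<\nu/2-u$, so (4.6) and (4.7) give

$$P_I(A^c)\le p^{-q(s-s^2-2\varepsilon)}E_I(\Theta^{q\beta}e^{uY})\le Cp^{-q(s-s^2-2\varepsilon)+q^2s^2}.$$

As $\varepsilon\to0$, the exponent tends to $-\nu/\{4(\nu+2)\}$. All moments of $L_1$ are bounded, so Hölder's inequality gives the required bound on $E_I(L_1;A^c)$.

Suppose next that $\nu\to\infty$ and $\nu\le\log p$. Take $s$ small, $\varepsilon=s^2$, $q=1/(2s)$ and $u=1/2$. Let $E'$ and $P'$ refer to $W_p(kI/(k-1),k-1)$. The same argument gives

$$E_I(L_1;A^c)\le Cp^{-1/4+3s/2}E'(L_1\Theta^{q\beta})\le Cp^{-1/4+3s/2}P'(L_1>0)^{1-s}.$$

Apply Lemma 4.2 and let $s\to0$. This suffices, because $\mathcal E\sim\frac\nu2\log\nu+\frac14\log p$.

Finally, if $\nu>\log p$, then $\mathcal E\sim\frac\nu2\log\nu$. By Lemma 4.2 and Hölder's inequality, $\hat\Sigma^2$ itself attains the bound. ∎

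## 5. A comparison with the trimmed estimator

Theorems 2.1, 3.2 and 4.2 together give the main result.

**THEOREM 5.1.** *Relation (1.3) holds as $p\to\infty$, uniformly in $k\ge p$. It remains true if the infimum defining $r$ is restricted to estimators of the form (1.2).*

Table 1 lists the principal cases. In particular, $r(p,p)=p^{-1/12+o(1)}$ and $r(p+1,p)=p^{-1/8+o(1)}$.

Table 1. First order value of $\log\{(\rho\wedge1)/r\}$ as $p\to\infty$.

| Degrees of freedom | Value |
|---|---|
| $\nu=k-p+1$ fixed | $\dfrac{\nu}{4(\nu+2)}\log p$ |
| $\nu\to\infty$, $k=O(p)$ | $\frac\nu2\log\nu+\frac14\log p$ |
| $k/p\to\infty$, $k/p^2\to0$ | $\frac k2\log(p^2/k)$ |
| $p^2/(2k)\to\tau_0\in(0,\infty)$ | $\frac k2F(\tau_0)$ |
| $k\ge2p^2$ | $\frac14(1-\log2)p^2$ |

*Remark 5.1.* For $\tau\le h(2)$ we have $J'\ge1/2$ on $[0,\tau]$, so the minimum defining $F$ is attained at $s=1$. This gives the last row. It is the exponent of $P(\chi_N^2>2N)$ with $N=p(p+1)/2$, as the positive part James–Stein rule with doubled constant would suggest.

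The ratio $F(\tau)/\tau$ is nonincreasing and tends to zero. Hence $F(\tau)=(1-\log2)\tau$ exactly up to a finite value $\tau_c$; numerically, $\tau_c\approx2.46$. Beyond this value the minimizing $s$ is below one, and the prior in Case 1 of Theorem 2.1 acquires an isolated small eigenvalue.

We close with the trimmed estimator $\hat\Sigma^m$ of [9]. Let $Z_i$ be $\log l_i$, truncated in absolute value at the $m$th smallest of the $|\log l_j|$. The estimator has $\phi_i=l_i(d_i+\eta_i)$, where

$$\eta_i=-\frac{a_*Z_i}{b_*+|Z|^2},\qquad 0<a_*<\frac{12(m-2)}{5(k+p-1)^2},\qquad b_*>\frac{144(m-2)^2}{25(k+p-1)^2}. \tag{5.1}$$

**THEOREM 5.2.** *There is $c>0$ such that $R(\hat\Sigma^m,I)\ge c\rho$ for all large $p$ and all $k\ge p$. This holds even if $m\in\{3,\dots,p\}$, $a_*$ and $b_*$ are arbitrary measurable functions of the data satisfying (5.1).*

PROOF. It is enough to obtain a positive lower limit for $R(\hat\Sigma^m,I)/\rho$ along every sequence on which $p/k$ converges. From (5.1),

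$$\sum(\eta_i/d_i)^2\le\min\{1/4,\ 9p^2/(k^2|Z|^2)\}.$$

If $p/k\to0$, then with probability tending to one all the $l_i$ exceed $e$, so that $|Z|^2\ge p$ for every $m$. Thus, whatever the limit of $p/k$, the sum is $o_P(p^2/k)$. All but $o_P(p)$ indices therefore satisfy $|\eta_i/d_i|\le\frac16\sqrt{p/k}$.

By the Marchenko–Pastur law, or its semicircular form when $p/k\to0$ (see [1]), a positive fraction of the $l_i$ exceed $k+p+\sqrt{kp}$ with probability tending to one. For these indices $d_il_i\ge1+\frac12\sqrt{p/k}$. Hence a positive fraction of the $\phi_i$ are at least $1+\frac14\sqrt{p/k}$. The loss $\sum h(\phi_i)$ is then at least $cp^2/k$ with probability tending to one. ∎

*Remark 5.2.* These results are asymptotic in $p$, and give no numerical bounds for the dimensions $5$, $6$ and $10$ tabulated in [9]. The estimators of Sections 3 and 4 have risk at most $\rho$ at every $\Sigma$, but we do not claim that they dominate $\hat\Sigma^m$.
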